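\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{{\mathbb R}}
\newcommand{\rats}{{\mathbb Q}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\trdeg}{\operatorname{trdeg}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The maximum entropy state for several observables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For any finite family of observables on $n$ outcomes and any attainable
averages, we obtain the maximum entropy state as the least fixed point of an
explicit map on the classical states with a top element adjoined. The map is
Scott continuous in both the Bayesian and the implicative order. After a finite
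preliminary computation, its iterates converge quadratically. The top can be
removed exactly when a most probable outcome can be computed. For programs built
from arithmetic, $\exp$, $\log$ and comparisons, this is possible for all
families of rank $d$ if and only if $d\leq1$ or $d\geq n-2$.
\end{abstract}

\section{Introduction}

A die is rolled many times, and we are told the average of the number shown and
the average of its square. Usually many distributions fit this report. The
maximum entropy principle of Jaynes~\cite{jaynes} selects one of them, which we
then have to approximate. It would be pleasant if each approximation were
\emph{correct partial information} about the answer: we would start from the
fair die, apply one rule over and over, and never have to take anything back.

Martin~\cite{martin} showed how to do this when only one average is reported.
For an observable $a_1<\cdots<a_n$ with average $E\in(a_1,a_n)$, he gave a map
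on the simplex $\Delta^n$ which is Scott continuous in the Bayesian order of
Coecke and Martin~\cite{cm}, and whose least fixed point is the maximum entropy
state. Its iterates converge linearly. A constant map would have the same fixed
point, so the content of such a theorem is that the map can be evaluated in
finitely many elementary steps without knowing the answer.

We know of no later extension of this theorem. For several observables there
are good numerical methods, from iterative scaling~\cite{dr} to algorithms with
polynomial complexity bounds under suitable hypotheses~\cite{sv,blnw}, but they
do not come with monotone maps on states. The difficulty is already visible in
the first step. A state below the answer in the Bayesian order can make one
outcome more probable than another only if the answer does so too, or gives
both probability zero. With one observable the ranking of the outcomes is known
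in advance, and the candidates lie on a chain. With two, the ranking is part of
the problem.

In this paper we remove all of Martin's restrictions on the data, and determine
what it costs to do so.
\begin{enumerate}
\item[(i)] For any observables and any attainable averages, including those on
the boundary, we give an explicit map whose least fixed point is the maximum
entropy state. It acts on $\Delta^n$ with one extra point $\top$. It is Scott
continuous in the Bayesian order and also in the implicative order. Its $k$th
iterate from bottom gives the logarithm of every nonzero probability to within
$2^{-2^k}$ (Theorem~\ref{main}).
\item[(ii)] Given the name of one most probable outcome, the same holds on
$\Delta^n$ itself (Theorem~\ref{notop}). Conversely, $n$ evaluations of any
monotone map on $\Delta^n$ reveal a most probable outcome of its least fixed
point.
\item[(iii)] Let $d$ be the rank of the observables modulo constants. Using
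arithmetic, $\exp$, $\log$ and comparisons, a most probable outcome can be found
if the observables are rational, if $d\leq1$, or if $d\geq n-2$. For any
observables it can be found for almost all averages. For every other value of
$d$ there are observables for which no such program handles all averages
(Theorem~\ref{class}). So the extra point is needed already for two observables
on five outcomes.
\end{enumerate}

Each evaluation of our map takes one projection, one Newton step and one sort.
Its definition uses an approximate solution, computed once beforehand. The
length of that computation depends on the data but not on the accuracy wanted,
and we claim no bound on it. The speed comes from Newton's method; our
contribution is to make that method monotone. In Martin's setting we also obtain
quadratic convergence with no preliminary computation, and we answer two of his
questions (Section~\ref{one}).

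\section{The state and its logarithm}

Let $n\geq2$. The \emph{classical states} are the probability vectors
$x\in\Delta^n\subseteq\reals^n$. We write $e_i$ for the pure states,
$\bot=(1/n,\ldots,1/n)$, $\langle a|x\rangle=\sum a_ix_i$ and
$\sigma x=-\sum x_i\log x_i$. A \emph{mode} of $x$ is an index $i$ with
$x_i=\max x$.

By a \emph{program} we mean a real number program in the style of~\cite{bss}.
It has finitely many real constants, it may use $+,-,\times,\div,\exp,\log$, and
it may branch on the sign of a computed number. Loops are allowed, but it must
halt on every legal input. Programs can sort, take square roots, and solve
linear systems and linear programs.

Fix \emph{observables} $a^1,\ldots,a^m\in\reals^n$ and averages $E\in\reals^m$
which are \emph{attainable}, meaning that
\[P=\{x\in\Delta^n:\langle a^l|x\rangle=E_l\mbox{ for all }l\}\]
is nonempty. Let $J$ be the set of $i$ such that $x_i>0$ for some $x\in P$. By
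maximizing each coordinate over $P$ and averaging the maximizers, a program
finds $J$ and a state $z\in P$ with support $J$.

Let $V$ be $\reals^J$ modulo the constant vectors, with the norm
$\|u\|=\max u-\min u$. Let $L\subseteq V$ be spanned by the restrictions of the
observables to $J$. For $u\in V$ put
\[p(u)_i=\frac{e^{u_i}}{\sum_{l\in J}e^{u_l}}\quad(i\in J),\qquad
F(u)=\log\sum_{i\in J}e^{u_i}-\sum_{i\in J}u_iz_i,\]
and $p(u)_i=0$ for $i\notin J$. For $i\in J$, the ratio $p(u)_i/p(w)_i$ is
$e^{u_i-w_i}$ divided by an average of the numbers $e^{u_l-w_l}$, so
\begin{equation}\label{ratio}
p(u)_i\leq e^{\|u-w\|}p(w)_i.
\end{equation}

We have $F'(u)[h]=\langle h|p(u)-z\rangle$, while $F''(u)$ and $F'''(u)$ are the
covariance and the third joint central moment under $p(u)$. In particular
$|h|_u=\sqrt{F''(u)[h,h]}$ is a Euclidean norm on $V$. With
$K(u)=\sqrt{2/\min_{i\in J}p(u)_i}$,
\begin{equation}\label{est}
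\begin{array}{ll}
|h|_u\leq\frac12\|h\|,&\|h\|\leq K(u)|h|_u,\\[4pt]
|h|_u\leq e^{\|u-w\|/2}|h|_w,\qquad&|F'''(u)[f,g,h]|\leq\|f\|\,|g|_u|h|_u.
\end{array}
\end{equation}
The first three follow from $|h|_u^2=\min_\theta\sum p(u)_i(h_i-\theta)^2$: take
for $\theta$ the midpoint of the range of $h$, keep only the two extreme terms,
or apply (\ref{ratio}), respectively. For the last, bound the centered $f$ by
$\|f\|$ and use Cauchy--Schwarz. Estimates of this kind underlie generalized
self-concordance~\cite{bach,st}. The next lemma is classical.

\begin{lemma}\label{dual}
The restriction of $F$ to $L$ has a unique critical point $v$, which is its
minimum. The state $y=p(v)$ is the unique state of largest entropy in $P$.
\end{lemma}

\begin{proof}
The function $F$ is strictly convex and $F(u)\geq\|u\|\min_{i\in J}z_i$, which
gives the first claim. Since $F'(v)$ vanishes on $L$, we have $y\in P$. Every
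$x\in P$ is supported in $J$ and has $\langle v|x\rangle=\langle v|z\rangle$. By
Gibbs' inequality,
\[\sigma x\leq-\sum_{i\in J}x_i\log y_i=F(v),\]
with equality exactly when $x=y$.
\end{proof}

We call $y$ the \emph{maximum entropy state}, and write $y(E)$ when $E$ varies.

\section{A contraction for calculating $v$}

For $u\in L$, define $s(u)\in L$ by the linear system
\begin{equation}\label{newton}
F''(u)[s(u),h]=F'(u)[h]\qquad(h\in L).
\end{equation}
Newton's map is $N(u)=u-s(u)$. Call $c\in L$ an \emph{anchor} if
\[|s(c)|_c\leq\tfrac12(4nK(c))^{-8}.\]
This test does not mention $v$.

\begin{lemma}\label{anchor}
A program can find an anchor.
\end{lemma}

\begin{proof}
Identify $V$ with the vectors in $\reals^J$ of sum zero, and let $G(c)$ be the
orthogonal projection of $p(c)-z$ onto $L$. Since $|h|_u^2\leq\sum h_i^2$,
Taylor's formula gives $F(c-G(c))\leq F(c)-\frac12\sum G(c)_i^2$. The iterates
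of $c\mapsto c-G(c)$ from $0$ therefore stay in a compact set, and $G$ tends to
zero along them. So they converge to $v$. Along them $K(c)$ stays bounded and
$|s(c)|_c\to0$, so the test eventually succeeds.
\end{proof}

Fix an anchor $c$ and put
\[K=K(c),\qquad\varepsilon=(4nK)^{-8},\qquad
B=\{u\in L:|u-c|_c\leq\varepsilon\}.\]
Let $\Pi:V\to B$ be the nearest point map for the norm $|\cdot|_c$. It projects
orthogonally onto $L$ and then, if necessary, rescales towards $c$. Define
$T=N\circ\Pi$.

\begin{lemma}\label{contraction}
The map $T:V\to V$ has bounded range and fixes $v$. Moreover $\|v\|\leq K$, and
for all $u,w\in V$,
\begin{equation}\label{lip}
\|Tu-Tw\|\leq K^3\min\bigl\{2\varepsilon,\ \max(\|u-v\|,\|w-v\|)\bigr\}\,\|u-w\|.
\end{equation}
\end{lemma}

\begin{proof}
The range is bounded because $B$ is compact. Put $\eta=K\varepsilon\leq1/3$, so
that $\|u-c\|\leq\eta$ on $B$. If $h\in L$ and $|h|_c=\varepsilon$, then
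\[F'(c+h)[h]=F'(c)[h]+\int_0^1|h|_{c+\theta h}^2\,d\theta
\geq-\varepsilon^2/2+e^{-\eta}\varepsilon^2>0.\]
But $F$ is nonincreasing along the segment from $c$ to $v$. Hence $v\in B$ and
$Tv=v$. Also $\|v\|\leq\|c\|+1\leq\log(K^2/2)+1\leq K$.

Let $u\in B$ and $s=s(u)$. Since $F'(v)[s]=0$ and $\|u-v\|\leq2\eta$,
\[|s|_u^2=F'(u)[s]=\int_0^1F''(v+\theta(u-v))[u-v,s]\,d\theta
\leq\tfrac12\|u-v\|\,e^{\eta}|s|_u.\]
Differentiating (\ref{newton}) in a direction $g\in L$ gives
\[F''(u)[N'(u)g,h]=F'''(u)[g,s,h].\]
Taking $h=N'(u)g$, we get $|N'(u)g|_u\leq\|g\|\,|s|_u$. Therefore
\[\|N'(u)g\|\leq Ke^{\eta/2}|N'(u)g|_u
\leq\tfrac12e^{3\eta/2}K\|u-v\|\,\|g\|\leq K\|u-v\|\,\|g\|.\]
Finally, $\Pi$ fixes $v$ and is nonexpansive for $|\cdot|_c$. So for all
$u,w\in V$,
\[\|\Pi u-\Pi w\|\leq K\|u-w\|,\qquad
\|\Pi u-v\|\leq K\min\{2\varepsilon,\|u-v\|\}.\]
Integrating $N'$ along the segment from $\Pi u$ to $\Pi w$ gives (\ref{lip}).
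\end{proof}

\section{Climbing from bottom}

A \emph{dcpo} is a poset in which directed sets have suprema. A map between
dcpo's is \emph{Scott continuous} if it is monotone and preserves these suprema.
When there is a least element $\bot$, a Scott continuous selfmap $\phi$ has the
least fixed point $\bigsqcup_k\phi^k(\bot)$. We use two partial orders on
$\Delta^n$.

\begin{definition}
In the \emph{Bayesian order}~\cite{cm}, $x\sqsubseteq x'$ means that the
outcomes can be renumbered so that $x$ and $x'$ are both nonincreasing and
$x_ix'_{i+1}\leq x_{i+1}x'_i$ for all $i<n$. In the \emph{implicative
order}~\cite{cont}, $x\sqsubseteq x'$ means that $x'_i\leq x_i$ whenever $i$ is
not a mode of $x$.
\end{definition}

Here are the elementary facts we need about them. The inequality in (ii) defines
a third order, studied by van de Wetering~\cite{wet}.

\begin{lemma}\label{orders}
In either order:
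\begin{enumerate}
\item[(i)] $\bot$ is least, and $x\sqsubseteq e_j$ iff $j$ is a mode of $x$.
\item[(ii)] If $x\sqsubseteq x'$, then $x'_i/\max x'\leq x_i/\max x$ for all $i$.
In particular, every mode of $x'$ is a mode of $x$.
\item[(iii)] Every directed set has a supremum, and converges to it as a net in
the Euclidean topology.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) is immediate from the definitions.

(ii) In the Bayesian order, renumber as in the definition and suppose $x'_i>0$.
Then $x'_1,\ldots,x'_i$ are positive, and by induction so are $x_1,\ldots,x_i$.
Now multiply the inequalities $x'_{l+1}/x'_l\leq x_{l+1}/x_l$ for $l<i$. In the
implicative order, if $x\neq x'$ then some coordinate increases. It is a mode of
$x$, so $\max x'>\max x$. This proves the inequality when $i$ is not a mode of
$x$, and when it is, the right side is $1$.

(iii) Both relations are closed in $\Delta^n\times\Delta^n$. So a cluster point
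of the net is an upper bound which lies below every upper bound. By compactness
there is such a point. It is unique, so the net converges to it.
\end{proof}

The construction has two parts. The first turns an estimate $w$ with error bound
$r$ into a state which asserts only what the estimate can justify. Write
$\theta_+=\max(\theta,0)$. For $w\in V$, $i\in J$ and a nonempty proper subset
$A\subset J$, put
\[\hat w_i=\max w-w_i,\qquad
g_A(w)=\Bigl(\min_{A}w-\max_{J\setminus A}w\Bigr)_+.\]
The nonzero $g_A(w)$ are the gaps between consecutive values of $w$. There are
fewer than $n$ of them, they are found by sorting, and
\[\hat w_i=\sum_{A\not\ni i}g_A(w),\qquad|g_A(w)-g_A(w')|\leq\|w-w'\|.\]
For $r\geq0$ we shorten every gap by $r$ and then level off the highest values:
\[\ell_i=\sum_{A\not\ni i}(g_A(w)-r)_+,\qquad h_i=(\ell_i-2n^2r)_+,\qquad
S(w,r)=-h\in V.\]

\begin{lemma}\label{shrink}
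The map $S$ is continuous, and:
\begin{enumerate}
\item[(i)] $\|S(w,r)-w\|\leq3n^2r$. If $\hat w_j=0$, then $j$ is a mode of
$p(S(w,r))$.
\item[(ii)] If $r,r'\geq0$ and $\|w-w'\|\leq r-r'$, then
$p(S(w,r))\sqsubseteq p(S(w',r'))$ in both orders.
\end{enumerate}
\end{lemma}

\begin{proof}
Continuity is clear. Part (i) follows from $h\geq0$ and
$0\leq\hat w_i-h_i\leq nr+2n^2r$.

For (ii), put $\rho=r-r'$, and use primes for the quantities built from
$(w',r')$. Renumber the outcomes so that $J=\{1,\ldots,|J|\}$ and $w'$ is
nonincreasing. For every $A$,
\[0\leq(g_A(w')-r')_+-(g_A(w)-r)_+\leq2\rho,\]
and so both terms vanish unless $A$ is an initial segment of $J$. Hence $\ell$,
$\ell'$ and $\ell'-\ell$ are nondecreasing sequences starting at $0$, and
$\ell'-\ell\leq2n\rho$. It follows that $h$ and $h'$ are nondecreasing and start
at $0$. Thus $x=p(-h)$ and $x'=p(-h')$ are nonincreasing.

Put $\theta_i=h'_i-h_i$ and $\Theta_i=\ell'_i-\ell_i+2n^2\rho$. Then
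$0\leq\theta_i\leq\Theta_i$, and $\theta_i=\Theta_i$ whenever $h_i>0$. The
sequence $\theta$ is nondecreasing. Indeed, if $h_{i+1}=0$ then
$\theta_i=h'_i\leq h'_{i+1}=\theta_{i+1}$, and otherwise
$\theta_i\leq\Theta_i\leq\Theta_{i+1}=\theta_{i+1}$. This says that
$x_ix'_{i+1}\leq x_{i+1}x'_i$ for $i<|J|$. For $i\geq|J|$ both sides vanish. So
$x\sqsubseteq x'$ in the Bayesian order.

For the implicative order, note that $\theta_1=0$ and $x_1\geq1/n$, so
\[\sum_{l\in J}x_l\theta_l\leq(1-1/n)(2n+2n^2)\rho\leq2n^2\rho.\]
If $i\in J$ is not a mode of $x$, then $h_i>0$, so $\theta_i\geq2n^2\rho$. By
Jensen's inequality,
\[\frac{x'_i}{x_i}=\frac{e^{-\theta_i}}{\sum_lx_le^{-\theta_l}}
\leq\exp\Bigl(\sum_lx_l\theta_l-\theta_i\Bigr)\leq1.\]
Outside $J$ both states vanish.
\end{proof}

The second part supplies an error bound for the estimate $Tu$. It must be
computable from $u$, and as $u$ gains information it must fall at least as fast
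as $Tu$ moves. Define
\[\mu(u)=\sum_{i\in J}\hat u_i,\qquad\tau(u)=\mu(Tu)-\mu(u).\]
Since $\hat u_i=\max_l(u_l-u_i)$ and $\|u-w\|=\|\hat w-\hat u\|$, we have
\begin{equation}\label{mu}
|\mu(u)-\mu(w)|\leq n\|u-w\|,\qquad
\hat u\leq\hat w\ \Rightarrow\ \|u-w\|\leq\mu(w)-\mu(u),
\end{equation}
where $\hat u\leq\hat w$ is meant coordinatewise. Call $u$ \emph{admissible} if
$\|Tu-u\|\leq2\tau(u)$. In that case $\tau(u)\geq0$, and we put
\[r(u)=4K^3\,\tau(u)\min\{\varepsilon,\tau(u)\}.\]
Notice that $v$ is admissible and $r(v)=0$.

\begin{lemma}\label{radius}
If $\hat u\leq\hat w$ and $w$ is admissible, then $u$ is admissible and
\[\|Tu-Tw\|\leq r(u)-r(w).\]
\end{lemma}

\begin{proof}
By (\ref{lip}), $T$ has Lipschitz constant
$q=2K^3\varepsilon\leq1/(4n)\leq1/8$. By (\ref{mu}),
\begin{equation}\label{drop}
\tau(u)-\tau(w)\geq(1-nq)\|u-w\|\geq\tfrac34\|u-w\|.
\end{equation}
Hence
\[\|Tu-u\|\leq\|Tw-w\|+(1+q)\|u-w\|\leq2\tau(w)+\tfrac32\|u-w\|\leq2\tau(u),\]
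so $u$ is admissible. Next, $\|u-v\|\leq\|Tu-u\|/(1-q)\leq3\tau(u)$, and in the
same way $\|w-v\|\leq3\tau(w)\leq3\tau(u)$. Now (\ref{lip}) and (\ref{drop}) give
\[\|Tu-Tw\|\leq4K^3\min\{\varepsilon,\tau(u)\}\,(\tau(u)-\tau(w)).\]
This is at most $r(u)-r(w)$ because $0\leq\tau(w)\leq\tau(u)$.
\end{proof}

For a state $x$ which is positive on $J$, let $\log x\in V$ be the class of
$(\log x_i)_{i\in J}$. Let $C$ be the set of states $x$ which are positive on
$J$, have a mode in $J$, and have $\log x$ admissible. Let $\Delta^n_\top$ be
$\Delta^n$ with a greatest element $\top$ adjoined. We will see that every state
below $y$ lies in $C$, so the value $\top$ reports an input which is not partial
information about $y$.

\begin{theorem}\label{main}
For any observables and any attainable averages, define
$\phi:\Delta^n_\top\to\Delta^n_\top$ by
\[\phi(x)=\begin{cases}
p\bigl(S(Tu,r(u))\bigr)&\mbox{if }x\in C,\mbox{ where }u=\log x,\\
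\top&\mbox{otherwise.}
\end{cases}\]
A program can evaluate $\phi$ from the data. The map is Scott continuous in the
Bayesian order and in the implicative order, and in both its least fixed point
is the maximum entropy state $y$. For $k\geq1$, the state $x^k=\phi^k(\bot)$ has
the same support $J$ as $y$, and
\[|\log x^k_i-\log y_i|\leq2^{-2^k}\qquad(i\in J).\]
\end{theorem}

\begin{proof}
The claim about programs follows from Lemma~\ref{anchor} and the definitions.
Fix either order.

\emph{Monotonicity.} Let $x\sqsubseteq x'$. If $x'\notin C$, then
$\phi(x')=\top$ and there is nothing to prove. If $x'\in C$, then by
Lemma~\ref{orders}(ii) the state $x$ is positive on $J$ and has a mode in $J$.
For $u=\log x$ and $w=\log x'$, the same lemma gives
\[\hat u_i=\log(\max x/x_i)\leq\log(\max x'/x'_i)=\hat w_i.\]
By Lemma~\ref{radius}, $x\in C$ and $\|Tu-Tw\|\leq r(u)-r(w)$. By
Lemma~\ref{shrink}(ii), $\phi(x)\sqsubseteq\phi(x')$. We have also shown that
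$C$ is a lower set.

\emph{Scott continuity.} For $x\in C$ and $u=\log x$ we have
$\mu(u)\leq\mu(Tu)$, and $T$ has bounded range. So the coordinates $x_i$ with
$i\in J$ are bounded away from zero on $C$. The remaining conditions defining
$C$ pass to limits, so $C$ is closed. Also $\phi$ is Euclidean continuous on $C$.

Let $D$ be directed with supremum $x$. If $D\subseteq C$, then $x\in C$ by
Lemma~\ref{orders}(iii). The monotone net $(\phi(x'))_{x'\in D}$ then converges
both to $\phi(x)$ and to $\bigsqcup\phi(D)$, so these agree. If
$D\not\subseteq C$, then $x\notin C$ and both are $\top$.

\emph{The fixed point.} We have $y\in C$ and $\phi(y)=p(S(v,0))=y$. Hence
$x^k\sqsubseteq y$ and $x^k\in C$ for all $k\geq0$. Put $u^k=\log x^k$ and
$\omega_k=\|u^k-v\|$. Lemma~\ref{radius} with $w=v$ gives
$\|Tu^k-v\|\leq r(u^k)$, and (\ref{mu}) gives
$\tau(u^k)\leq n\|Tu^k-u^k\|\leq2n\omega_k$. By Lemma~\ref{shrink}(i),
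\[\omega_{k+1}\leq4n^2r(u^k)\leq\Gamma\omega_k\min\{\varepsilon,\omega_k\},
\qquad\Gamma=64n^4K^3.\]
Since $\omega_0=\|v\|\leq K$, we get
$\Gamma\omega_1\leq\Gamma^2K\varepsilon=1/(16K)\leq1/4$. Since
$\Gamma\omega_{k+1}\leq(\Gamma\omega_k)^2$, it follows that
$\omega_k\leq2^{-2^k}$ for $k\geq1$. For these $k$ we have $x^k=p(u^k)$, so
(\ref{ratio}) gives the stated estimate. Finally
$\bigsqcup x^k=\lim x^k=y$.
\end{proof}

\section{Doing without a top}

For $j\in J$ define $T_j:V\to V$ by $(T_ju)_i=\min\{(Tu)_i,(Tu)_j\}$. Let
$\phi_j:\Delta^n\to\Delta^n$ be defined like $\phi$, with $T_j$ in place of $T$
throughout and $e_j$ in place of $\top$. One of these finitely many maps always
does the job on the original domain.

\begin{theorem}\label{notop}
For any observables and any attainable averages, if $j$ is a mode of $y$, then
$\phi_j:\Delta^n\to\Delta^n$ is Scott continuous in both orders, has least fixed
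point $y$, and satisfies the estimate of Theorem~\ref{main}.
\end{theorem}

\begin{proof}
Consider the truncation $w\mapsto(\min\{w_i,w_j\})_i$. If all coordinates of
$w-w'$ lie in an interval, the same is true after truncating both vectors. So
truncation is nonexpansive on $V$. It fixes $v$ because $j$ is a mode of $y$.
Hence $T_j$ satisfies Lemma~\ref{contraction}, which is all we used about $T$.
By Lemmas~\ref{shrink}(i) and~\ref{orders}(i), $e_j$ lies above every value of
$\phi_j$, which is all we used about $\top$.
\end{proof}

The appeal to a mode cannot be avoided, whatever map is used.

\begin{proposition}\label{mode}
Fix the observables and either order. The following are equivalent.
\begin{enumerate}
\item[(i)] There are monotone maps $\psi_E:\Delta^n\to\Delta^n$ with least fixed
point $y(E)$, one for each attainable $E$, and a program which computes
$(E,x)\mapsto\psi_E(x)$.
\item[(ii)] There is a program which finds a mode of $y(E)$ for each
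attainable~$E$.
\end{enumerate}
\end{proposition}

\begin{proof}
Theorem~\ref{notop} shows that (ii) implies (i). Assume (i), and let $\pi(i)$ be
the first mode of $\psi_E(e_i)$. Let $Z$ be the set of periodic points of the
map $\pi$ on $\{1,\ldots,n\}$. Then $\pi(Z)=Z$ and $\pi^n(1)\in Z$. The set
\[Q=\{x\in\Delta^n:x\sqsubseteq e_i\mbox{ for all }i\in Z\}\]
contains $\bot$ and is closed under directed suprema. It is also closed under
$\psi_E$, since $x\sqsubseteq e_i$ implies
$\psi_E(x)\sqsubseteq\psi_E(e_i)\sqsubseteq e_{\pi(i)}$. The least fixed point of
a monotone map on a dcpo is reached by transfinite iteration from $\bot$, so it
lies in $Q$. Thus $\pi^n(1)$ is a mode of $y(E)$, and it was found with $n$
evaluations of $\psi_E$.
\end{proof}

Call a family of observables \emph{tame} when these conditions hold. Its
\emph{rank} $d$ is the dimension of its span in $\reals^n$ modulo the constant
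vectors. The attainable averages form a polytope of dimension $d$.

\begin{theorem}\label{class}
Every family of rank $d$ on $n$ outcomes is tame if and only if $d\leq1$ or
$d\geq n-2$. Every family with rational values is tame. For an arbitrary family,
a program can find a mode of $y(E)$ for all attainable $E$ outside a set of
$d$-dimensional measure zero.
\end{theorem}

\begin{proof}[Proof of the positive statements]
If $d=0$, then $y=\bot$. If $d=1$, the constraints reduce to
$\langle a|x\rangle=E$ for one nonconstant $a$. When $E$ is $\max a$ or
$\min a$, the state $y$ is uniform on the outcomes with that value. Otherwise
$y=p(\lambda a)$, where $\lambda$ has the sign of $E-\langle a|\bot\rangle$. In
all cases a maximizer of $a$ is a mode if $E\geq\langle a|\bot\rangle$, and a
minimizer is a mode if not.

If $d\geq n-2$, then $P$ is a point or a segment. In the second case, cut it at
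the finitely many points where two coordinates which are not identical on $P$
agree. Entropy is strictly concave along $P$. Its derivative
$-\sum_{i\in J}\dot x_i\log x_i$ can be evaluated at each interior cut, and the
signs locate a closed piece containing $y$. A mode at the midpoint of this piece
is a mode throughout it.

If the observables are rational, scale them to be integral. By
Lemma~\ref{dual}, $y$ is the only state in $P$ which has the form
$y_i=\theta_0\prod_l\theta_l^{a^l_i}$ on $J$ with all $\theta_l>0$. So for each
of the finitely many $J$ and $j$, the statement that $j$ is a mode is a first
order formula in $E$ over the ordered field $\reals$. By Tarski's quantifier
elimination~\cite{tarski}, it is decided by finitely many polynomial sign tests.

Finally, take any observables, and call two outcomes \emph{alike} if every
observable agrees on them. Alike outcomes have equal probability in $y$, by
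uniqueness. For $E$ in the relative interior of the polytope, $J$ consists of
all outcomes and $\dim L=d$. Those $E$ for which two unlike outcomes tie in
$y(E)$ form a null set, since they are a smooth image of finitely many
hyperplanes of $L$. For any other interior $E$, compute $x^k=\phi^k(\bot)$ until
all modes of $x^k$ are alike. This happens because $x^k\to y$. One of these
modes is a mode of $y$, because $x^k\sqsubseteq y$, and hence all of them are.
\end{proof}

\section{A tie that no program can recognize}

It remains to find families which are not tame. We begin with rank two. Let
$n=k+2\geq5$, let $\alpha_1,\ldots,\alpha_k$ be positive and linearly independent
over $\rats$, and take
\[a=(0,0,\alpha_1,\ldots,\alpha_k),\qquad
b=(1,-1,\alpha_1^2,\ldots,\alpha_k^2).\]
For instance, $a=(0,0,1,\sqrt2,\sqrt3)$ and $b=(1,-1,1,2,3)$.

By Lemma~\ref{dual}, the state proportional to $(e^{-ta_i+sb_i})_i$ is the
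maximum entropy state for its own averages $E(t,s)$. For fixed $t>0$ and small
$s\neq0$, its only mode is $1$ if $s>0$ and $2$ if $s<0$. The tie occurs along
the curve
\begin{equation}\label{curve}
E(t,0)=\left(\frac{\sum_{i=0}^k\alpha_i\zeta_i}{\sum_{i=0}^k\zeta_i},\
\frac{\sum_{i=0}^k\alpha_i^2\zeta_i}{\sum_{i=0}^k\zeta_i}\right),
\end{equation}
where $\alpha_0=0$, $\zeta_0=2$ and $\zeta_i=e^{-\alpha_it}$ for $i\geq1$. We
will show that this curve satisfies no nontrivial elementary equation.

Fix $t_0>0$. Let $\mathcal O$ be the integral domain of real analytic germs at
the point $E(t_0,0)\in\reals^2$, with coordinates $\xi_1,\xi_2$. The
\emph{restriction} of $g\in\mathcal O$ is the germ $\bar g(t)=g(E(t,0))$ at
$t_0$. A germ is \emph{elementary} if it is built from $\xi_1,\xi_2$ and real
constants by ring operations, exponentials, reciprocals of germs with nonzero
value, and logarithms of germs with positive value. We need the following case
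of a theorem of Ax~\cite[Theorem~3]{ax}. Transcendence degrees are over
$\reals$.

\begin{theorem}[Ax]
If $l\geq1$ and $f_1,\ldots,f_l$ are real analytic germs at $t_0$ which are
linearly independent over $\rats$ modulo constants, then
\[\trdeg\reals(f_1,\ldots,f_l,e^{f_1},\ldots,e^{f_l})\geq l+1.\]
\end{theorem}

Let $Y$ be a finite dimensional $\rats$-space of analytic germs at $t_0$ modulo
constants. Let $\mathcal K(Y)$ be the field generated over
$\reals(\bar\xi_1,\bar\xi_2)$ by all $f$ and $e^f$ with $f$ representing an
element of $Y$, and put
\[\delta(Y)=\trdeg\mathcal K(Y)-\dim Y.\]
Let $X$ be the space spanned by $\alpha_1t,\ldots,\alpha_kt$.

\begin{lemma}\label{predim}
We have $\delta(X\cap Y)\leq\delta(Y)$ for every $Y$. Moreover $\delta(0)=2$, and
$\delta(Y)=3$ for every one dimensional $Y\subseteq X$.
\end{lemma}

\begin{proof}
The field $\mathcal K(X)$ is algebraic over $\reals(t,\zeta_1,\ldots,\zeta_k)$.
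By Ax's theorem, $t,\zeta_1,\ldots,\zeta_k$ are algebraically independent, and
$\delta(X)=1\leq\delta(X+Y)$. The field $\mathcal K(X+Y)$ is the compositum of
$\mathcal K(X)$ and $\mathcal K(Y)$, both of which contain
$\mathcal K(X\cap Y)$. So
\[\trdeg\mathcal K(X+Y)-\trdeg\mathcal K(Y)\leq
\trdeg\mathcal K(X)-\trdeg\mathcal K(X\cap Y).\]
The corresponding differences of dimensions are equal. Hence
$\delta(X+Y)-\delta(Y)\leq\delta(X)-\delta(X\cap Y)$, which proves the first
claim.

A one dimensional $Y\subseteq X$ is spanned by $-\sum_{i\geq1}\gamma_i\alpha_it$
for some integers $\gamma_i$, not all zero. Then $\mathcal K(Y)$ is an algebraic
extension of $\reals(t,\bar\xi_1,\bar\xi_2,W)$, where
$W=\prod_{i=0}^k\zeta_i^{\gamma_i}$ and $\gamma_0=-\sum_{i\geq1}\gamma_i$. Both
remaining claims follow if $\bar\xi_1,\bar\xi_2,W$ are algebraically
independent.

By (\ref{curve}), these three are homogeneous of degree zero in
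$\zeta_0,\ldots,\zeta_k$. Since $\zeta_1,\ldots,\zeta_k$ are algebraically
independent, we may treat all of $\zeta_0,\ldots,\zeta_k$ as independent
variables. The points $(\alpha_i,\alpha_i^2)$ are not collinear, so the values
of $(\bar\xi_1,\bar\xi_2)$ fill an open set, and these two are algebraically
independent. Now put
\[\kappa_i=\prod_{l\neq i}(\alpha_i-\alpha_l)^{-1},\qquad
\partial=\sum_{i=0}^k\kappa_i\frac{\partial}{\partial\zeta_i}.\]
A divided difference on $k+1\geq4$ nodes annihilates quadratics, so
$\sum\kappa_i=\sum\kappa_i\alpha_i=\sum\kappa_i\alpha_i^2=0$. Thus $\partial$
annihilates $\bar\xi_1$, $\bar\xi_2$, and everything algebraic over
$\reals(\bar\xi_1,\bar\xi_2)$. But
$\partial W/W=\sum\gamma_i\kappa_i/\zeta_i\neq0$.
\end{proof}

\begin{lemma}\label{rigid}
An elementary germ whose restriction is zero is itself zero.
\end{lemma}

\begin{proof}
First observe that if restriction is injective on a subring of $\mathcal O$,
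then it is injective on the ring of germs algebraic over that subring. Indeed, a
nonzero such germ $g$ satisfies $c_0+c_1g+\cdots+c_lg^l=0$ with coefficients in
the subring and $c_0\neq0$, and $\bar g=0$ would force $\bar c_0=0$.

Given a list $f_1,\ldots,f_l\in\mathcal O$, let $\mathcal A$ be the ring of germs
in $\mathcal O$ algebraic over
$\reals[\xi_1,\xi_2,f_1,e^{f_1},\ldots,f_l,e^{f_l}]$, and let $Y$ be spanned by
the $\bar f_i$ modulo constants. Call the list \emph{good} if restriction is
injective on $\mathcal A$, $X\cap Y=0$ and $\delta(Y)=2$. In that case the
restrictions of the elements of $\mathcal A$ are algebraic over $\mathcal K(Y)$.
The empty list is good, since $\delta(0)=2$.

We claim that a good list stays good when we append a germ $f$ such that $f$ or
$e^f$ lies in $\mathcal A$. Suppose first that
$\bar f=c_0+\sum q_i\bar f_i$ with $c_0\in\reals$ and $q_i\in\rats$. Put
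$f^*=c_0+\sum q_if_i$. Both $f^*$ and $e^{f^*}$ lie in $\mathcal A$, so
injectivity gives $f=f^*$ or $e^f=e^{f^*}$. Either way $f=f^*$, and neither
$\mathcal A$ nor $Y$ changes.

Otherwise $Y'=Y+\rats\bar f$ has dimension $\dim Y+1$. One of $\bar f$ and
$e^{\bar f}$ is algebraic over $\mathcal K(Y)$, so $\delta(Y')\leq2$. The space
$X\cap Y'$ has dimension at most one. By Lemma~\ref{predim},
$\delta(X\cap Y')\leq\delta(Y')\leq2$, which forces $X\cap Y'=0$ and then
$\delta(Y')=2$. So the transcendence degree has increased. Thus one of
$f,e^f$ lies in $\mathcal A$, and the other, call it $g$, has $\bar g$
transcendental over $\mathcal K(Y)$. Restriction is then injective on
$\mathcal A[g]$, and hence on the germs algebraic over it. This proves the claim.

The rings $\mathcal A$ are closed under the permitted reciprocals. Following the
construction of an elementary germ step by step, we find that it lies in the
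ring $\mathcal A$ of a good list.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{class}]
Suppose a program finds a mode of $y(E)$ for the observables $a,b$. There are
countably many expressions in its inputs, constants and operations. Each defines
an analytic function on an open subset of the plane. Its composite with
$t\mapsto E(t,0)$ has at most countably many isolated zeros. Choose $t_0>0$
which is not an isolated zero of any of these composites.

Run the program on $E(t_0,0)$. It halts after testing the signs of finitely many
elementary germs. A germ with nonzero value keeps its sign nearby. A germ with
value zero has zero restriction, by the choice of $t_0$, and so vanishes
identically by Lemma~\ref{rigid}. The program therefore follows the same path on
all nearby inputs. Its output is continuous there and takes values in
$\{1,\ldots,n\}$, so it is constant near $E(t_0,0)$. But on $E(t_0,s)$ it must be
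$1$ for small $s>0$ and $2$ for small $s<0$. Hence $a,b$ is not tame.

Now let $2\leq d\leq n-3$. Take this example on $n-d+2\geq5$ outcomes. Add $d-2$
new outcomes, extend $a$ and $b$ by zero, and add the indicator of each new
outcome as an observable. The rank is $d$. Given attainable averages $E$ for the
small problem, prescribe $1/(2n)$ for each indicator and $\theta E$ for $a,b$,
where $\theta=1-(d-2)/(2n)>1/2$. The states with these averages are
\[(\theta x,\,1/(2n),\ldots,1/(2n)),\]
where $x$ has averages $E$. Their entropy is $\theta\,\sigma x$ plus a constant,
and $\theta\max x>1/(2n)$. So the two problems have the same modes, and the large
family is not tame either.
\end{proof}

\section{One observable again}\label{one}

We return to the setting of~\cite{martin}, where $a_1<\cdots<a_n$ and
$a_1<E<a_n$. Put $R=a_n-a_1$ and $f(t)=\langle a|p(ta)\rangle-E$, and let
$\lambda$ be the zero of $f$. If $\lambda=0$, then $y=\bot$. If $\lambda<0$, we
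can negate $a$ and $E$ and reverse the numbering. So assume $\lambda>0$, that is,
$f(0)<0$.

With $x_{(1)}\geq x_{(2)}$ the two largest entries of $x$, Martin's map is
\[\phi_M(x)=p(I_f(\beta x)\,a),\qquad I_f(t)=t-\frac{f(t)}{R^2},\qquad
\beta x=\frac{\log(x_{(1)}/x_{(2)})}{a_n-a_{n-1}}.\]
Values at $\infty$ are understood as limits. By (\ref{est}) we have
$f'\leq R^2/4$, so $I_f'\geq3/4$ and $\lambda-I_f^k(0)\geq(3/4)^k\lambda$. We
replace $I_f$ by the damped Newton step
\[H(t)=t-\frac{\sgn f(t)}{R}\log\left(1+\frac{R\,|f(t)|}{f'(t)}\right).\]
This step size and its quadratic convergence are known from generalized
self-concordance~\cite{st}. What matters here is that $H$ is monotone.

\begin{proposition}
In this setting, the map $\chi(x)=p(H(\beta x)\,a)$ on $\Delta^n$ is Scott
continuous in the Bayesian order and has least fixed point $y$. Its iterates
from $\bot$ converge quadratically, and $\phi_M^k(\bot)\sqsubseteq\chi^k(\bot)$
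for every $k$.
\end{proposition}

\begin{proof}
By (\ref{est}), $|f''|\leq Rf'$. With $s=f/f'$,
\[H'=\frac{R|s|+sf''/f'}{1+R|s|},\qquad\mbox{so}\qquad0\leq H'\leq2R|s|.\]
As $H(0)>0$, the map $H$ is continuous and monotone from $[0,\infty]$ to itself.
The map $\beta:\Delta^n\to[0,\infty]$ is continuous, and it is monotone by
Lemma~\ref{orders}(ii). The map $t\mapsto p(ta)$ on $[0,\infty]$ is continuous
and monotone for the Bayesian order. By Lemma~\ref{orders}(iii), $\chi$ is Scott
continuous.

Since $\beta(p(ta))=t$, we have $\chi^k(\bot)=p(H^k(0)a)$. The numbers $H^k(0)$
increase to $\lambda$, the only real fixed point of $H$. The bound on $H'$ gives
$\lambda-H(t)=O((\lambda-t)^2)$ on $[0,\lambda]$. Finally, $|f|\leq R$,
$f'\leq R^2/4$, and $\log(1+4\theta)\geq\theta$ on $[0,1]$. So
$I_f(t)\leq H(t)\leq\lambda$ for $t\leq\lambda$, and by induction
$0\leq I_f^k(0)\leq H^k(0)$.
\end{proof}

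\begin{remark}
Martin asked whether his map is monotone in the implicative order. It is not.
Take $a=(0,2,3)$ and $E=2$, so that $I_f(0)=1/27<\lambda=\frac13\log2$. The
derivative of $\log p(ta)_2$ is $-f(t)$, which is positive for $t<\lambda$. So
the second coordinate of $\phi_M(\bot)=p(a/27)$ is smaller than that of
$\phi_M(y)=y$, although $2$ is not a mode of $\phi_M(\bot)$.

He also asked whether the undamped Newton method converges from every initial
guess. Here a textbook example applies. For $a=(-1,1)$ and $E=0$ we have
$f=\tanh$, and the Newton map $t\mapsto t-\frac12\sinh2t$ at least doubles $|t|$
whenever $|t|\geq2$.
\end{remark}

\section{Debts and loose ends}

The idea of reaching the maximum entropy state as a least fixed point is
Martin's. The analysis of Newton's method in Lemma~\ref{contraction} follows
standard lines~\cite{bach,st}. The relation $\|w-w'\|\leq r-r'$ is the order on
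formal balls, which Edalat and Heckmann~\cite{eh} used to derive Banach's
theorem from domain theory. There the radius is carried along as extra data,
whereas here it has to be recovered from the state. The function $\delta$ is a
predimension in the style of Hrushovski and Zilber; see~\cite{kirby} for its use
with Ax's theorem.

We believe that the monotone construction in Lemmas~\ref{shrink}
and~\ref{radius}, the fixed point theorems~\ref{main} and~\ref{notop}, and the
classification in Proposition~\ref{mode} and Theorem~\ref{class} are new.

Two questions remain. Can the anchor be avoided, so that the map in
Theorem~\ref{main} is evaluated in a number of steps bounded in terms of $n$ and
$m$ alone? And is there a natural order on density matrices for which the
theorem holds with noncommuting observables?

\end{document}
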